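# Accumulation of optimal switching and impulse times for Volterra equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_0^\infty y^2\,dt$ for the scalar Abel–Volterra equation of non-integer order $\alpha$. With bounded controls, the optimal state comes to rest in finite time. The control switches infinitely often before that time, for almost all initial data, if and only if $\alpha>1$. For non-negative impulses acting against a constant load, with $\alpha>1$, the corresponding condition for infinitely many impulses is $\alpha>2$. For $1<\alpha<2$ and small non-zero data, the accumulation of switchings is geometric and persists for scalar nonlinear equations with additive control, provided the cost has a nondegenerate minimum at a rest state that can be held strictly within the control bounds.

## 1. Introduction.

Belbas and Schmidt [BS] derived necessary conditions for the times at which the control of a Volterra equation should switch or deliver an impulse. The number of these times is fixed in their problem. When the number is free, one must first ask whether a finite list of times can describe the optimal control.

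For ordinary differential equations the answer is often negative. Fuller [F] found that the optimal control of a double integrator with quadratic state cost switches infinitely often in finite time. For integrators of higher order see [M, ZB]. The parity rule for junctions with singular arcs is in [MP], and Robbins [R] found a related accumulation for state constraints of third order. Kupka [K] and Zelikin and Borisov [ZB] proved that Fuller's phenomenon survives nonlinear perturbations.

That theory differentiates the switching function until the control appears, and then studies a finite-dimensional Hamiltonian system. Neither step is available for a Volterra equation of non-integer order. Even the control that holds the state at rest depends on the whole past. Extremum principles for such equations are known (see [LY] and the survey [MFN]), but we know of no earlier result that locates the onset of accumulation among non-integer orders.

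For the linear equation with quadratic cost, we determine this onset. Switchings accumulate as soon as the order exceeds one, whereas the first classical example has order two. Impulses accumulate as soon as the order exceeds two. Both statements hold outside a null set of initial data, and for switchings we identify that set exactly (Theorems 5.1 and 5.2). The proofs cover iterated primitives of completely monotone kernels that tend to zero, with a restriction to small data if the memory decays quickly. For orders between one and two, we prove a local counterpart of the persistence theorems of [K, ZB] for scalar nonlinear equations (Theorem 7.1).

Two facts make this possible. First, a trajectory can be cut off without violating the control bounds, because the relevant commutator is a positive operator. Second, an integer derivative of the co-state equals a nonlocal operator of the control, and this operator obeys a maximum principle. The co-state therefore satisfies an ordinary differential *inequality* on each arc, whatever the past and future of the control.

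The positivity in (3.2) is a case of an observation of Vigon [V] on Lévy processes. The iteration in section 4 is the hole-filling device of [W]. The sign arguments in section 6 are in the spirit of those for fourth-order differential equations, as in [BM].

## 2. Statement of the problem.

Let $m\ge1$ and $x=(x_0,\dots,x_{m-1})\in\mathbb R^m$. The state equation and the cost are

$$y(t)=y_0(t)+\int_0^tK(t-r)u(r)\,dr,\qquad y_0(t):=\sum_{i<m}\frac{x_it^i}{i!},\qquad J:=\int_0^\infty y^2\,dt. \tag{2.1}$$

We minimize $J$ over two classes of controls.

**Problem (S).** The control is measurable and $|u|\le1$.

**Problem (I).** Here $m\ge2$ and $u=\mu-1$ on $[0,\infty)$, where $\mu$ is a locally finite non-negative measure. The atoms of $\mu$ are the impulses.

The standing conditions are:

(1). $K$ is the $(m-1)$-fold primitive, taken from $0$, of a function $k$.

(2). $k\not\equiv0$ is completely monotone on $(0,\infty)$, integrable near $0$, and tends to $0$ at infinity.

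(3). Either $tk(t)\to\infty$ as $t\to\infty$, or $|x|$ is below a positive constant depending on $K$.

The main example is the Abel kernel $K(t)=t^{\alpha-1}/\Gamma(\alpha)$, with $\alpha>0$ not an integer. Then $m=\lceil\alpha\rceil$ and $k(t)=t^{\alpha-m}/\Gamma(\alpha-m+1)$, so the conditions hold for every $x$. Equation (2.1) says that the Caputo derivative of $y$ of order $\alpha$ is $u$.

Kernels, and the controls in (2.1), are extended by zero to $t<0$. We write $*$ for convolution and $H$ for the indicator of $[0,\infty)$. The positive constants $c,C$ may change from line to line.

## 3. Background on completely monotone kernels.

A kernel satisfying (2) has a resolvent of the first kind, that is, a measure $R$ on $[0,\infty)$ with $R*k=H$. It is the sum of a non-negative mass at $0$ and a completely monotone function [GLS, Chapter 5, Theorem 5.4]. In particular $R\ge0$.

Set $\nu:=-k'$ on $(0,\infty)$. This function is positive, strictly decreasing and convex, and $\int\min(1,r)\nu(r)\,dr<\infty$. Define

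$$D\varphi(t):=\int_0^\infty[\varphi(t)-\varphi(t-r)]\nu(r)\,dr,\qquad D^*\varphi(t):=\int_0^\infty[\varphi(t)-\varphi(t+r)]\nu(r)\,dr. \tag{3.1}$$

Both operators are bounded from $W^{i+1,1}(\mathbb R)$ to $W^{i,1}(\mathbb R)$. For a bounded function or an admissible control $u$, the distribution $Du$ is defined by duality with $D^*$. Constants on $\mathbb R$ are annihilated. If $u$ vanishes for $t<0$, then $Du=(k*u)'$ and $R*Du=u$. Thus (2.1) is equivalent to $(y-y_0)^{(m)}=Du$, with $y-y_0$ extended by zero.

The product $\Lambda:=D^*D$ has the form

$$\Lambda\varphi(t)=\int_0^\infty[2\varphi(t)-\varphi(t+r)-\varphi(t-r)]\,n(r)\,dr,\qquad n(r):=\int_0^\infty\nu(q)[\nu(r)-\nu(r+q)]\,dq>0. \tag{3.2}$$

Indeed, if $\nu$ has finite mass $\kappa$, then $D\varphi=\kappa\varphi-\nu*\varphi$, and (3.2) follows by multiplying out. In general, apply this to $\nu(\cdot+\varepsilon)$. By convexity, the corresponding kernels increase to $n$ as $\varepsilon\downarrow0$. Hence the Fourier multiplier of $\Lambda$ is $2\int_0^\infty(1-\cos\xi r)n(r)\,dr$.

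This multiplier is locally bounded, so $\int\min(1,r^2)n(r)\,dr<\infty$. Consequently the integral in (3.2) converges in $W^{i,1}$ for $\varphi\in W^{i+2,1}$. The function $n$ is continuous and non-increasing on $(0,\infty)$.

Finally, let $\chi$ be smooth and non-increasing, and let $u$ vanish for $t<0$. Differentiation of $\chi\,(k*u)-k*(\chi u)$ gives $\chi Du=D(\chi u)+Eu$, where

$$Eu(t):=\int_0^t[\chi(r)-\chi(t)]\,\nu(t-r)u(r)\,dr.$$

Therefore

$$R*(\chi Du)=\chi u+R*Eu,\qquad\text{and } Eu\ge0\text{ whenever }u\ge0. \tag{3.3}$$

This also holds for measures, since $r\nu(r)$ is locally integrable.

## 4. Arrival at rest in finite time.

Fix a smooth non-increasing function $\chi_0$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Let $u$ be any admissible control, with state $y$. For $t_1\ge0$, $\ell>0$ and $t_2\ge t_1+2\ell$, set

$$\chi(t):=\chi_0\Big(\frac{t-t_1}{\ell}\Big),\qquad \eta:=\|y\|_{L^2(t_1,t_1+\ell)}.$$

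With $I$ denoting integration from $t_1$, define

$$z:=\chi y+\sum_{i=1}^m(-1)^i\binom mi I^i(\chi^{(i)}y),\qquad \tilde y(t):=\chi(t-\ell)z(t).$$

Leibniz's rule gives $z^{(m)}=\chi y^{(m)}$. On $[t_1+\ell,t_1+2\ell]$, the function $z$ is a polynomial of degree less than $m$, with $|z^{(i)}|\le C\eta\ell^{-i-1/2}$. Thus $\tilde y=y$ up to $t_1$, $\tilde y=0$ after $t_1+2\ell$, and

$$\tilde y^{(m)}=\chi y^{(m)}+w,\qquad |w|\le C\eta\,\ell^{-m-1/2},\qquad \|\tilde y\|_{L^2(t_1,\infty)}\le C\eta, \tag{4.1}$$

where $w$ is supported in $[t_1+\ell,t_1+2\ell]$.

The control that produces $\tilde y$ is $\tilde u=R*(\chi Du+w)$. Since $DH=k$, (3.3) yields

$$H\mp\tilde u=\chi(H\mp u)+R*\big[E(H\mp u)+(1-\chi)k\mp w\big]. \tag{4.2}$$

Admissibility means that this expression is non-negative, for both signs in (S) and for the lower sign in (I). In (S), put

$$B(t_1,t_2):=k(t_2)+\min_\pm\int_0^{t_1}(1\mp u(r))\,\nu(t_2-r)\,dr. \tag{4.3}$$

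In (I), put $B:=k(t_2)$. On the support of $w$ we have $\chi=0$, so the first two terms in the bracket of (4.2) have sum at least $B$. Hence *$\tilde u$ is admissible whenever $|w|\le B$.*

We next check existence. For $L\ge1$, the trajectory $\chi_0(t/L)y_0(t)$ has $m$-th derivative bounded by $C|x|/L$ and supported in $[0,L]$. If $C|x|/L\le k(L)$, its control is bounded by $R*k=1$. By (3), this holds either for large $L$, or for $L=1$ and small $x$. In the latter case the cost is $O(|x|^2)$.

A minimizing sequence has a subsequence converging weak-$*$ on bounded intervals. In (I), the required mass bounds follow from $\mu([0,L])\int_0^1K\le\int_0^{L+1}K*\mu$. The states converge pointwise, and Fatou's lemma gives a minimizer. Strict convexity determines its state, and the state determines the control.

Now let $u$ be optimal, and set $V(t):=\int_t^\infty y^2$. If $V(t_1)\le cB^2\ell^{2m+1}$, then $\tilde u$ is admissible. Optimality and (4.1) give

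$$V(t_1)\le C\,[V(t_1)-V(t_1+\ell)].$$

Thus $V(t_1+\ell)\le\vartheta V(t_1)$, with a fixed $\vartheta\in(0,1)$.

Since $B$ is non-decreasing in $t_1$, this step can be repeated with the successive lengths $\ell\vartheta^{i/(2m+1)}$, $i\ge0$. Choose $\ell$ so that their sum is $(t_2-t_1)/2$. We obtain

$$V(t_1)\le c\,B(t_1,t_2)^2(t_2-t_1)^{2m+1}\quad\Longrightarrow\quad y=0\ \text{ after }t_2. \tag{4.4}$$

By (3), the hypothesis holds with $t_1=0$ and either $t_2$ large or $t_2=1$. So the *arrival time*

$$T_*:=\min\{t\ge0:\ y=0\text{ on }[t,\infty)\}$$

is finite. As $Du$ is supported in $[0,T_*]$, the control $u=R*Du$ is smooth on $(T_*,\infty)$ and bounded on $[T_*+1,\infty)$.

We define the co-state by

$$p(t):=\int_t^\infty K(r-t)y(r)\,dr. \tag{4.5}$$

For any admissible $u^1$, apply the cut-off to $u+\varepsilon(u^1-u)$, with $t_1=T_*$ and $\ell=1$. Here $\eta=O(\varepsilon)$. For small $\varepsilon>0$, the resulting control is therefore admissible, and its cost after $T_*$ is $O(\varepsilon^2)$. The first-order term of the cost gives $\int p\,(u^1-u)\ge0$. We have proved:

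**Lemma 4.1.** Under (1)–(3), each of the problems (S) and (I) has a unique optimal control, and $T_*<\infty$. In (S), $u=-\operatorname{sgn}p$ almost everywhere on $\{p\ne0\}$. In (I), $p\ge0$, and $p=0$ on the support of $\mu$. ///

## 5. The differential inequality for the co-state.

Section 7 will require controls with a prehistory. We therefore define an *extremal of (S)*, with initial time $t_0\ge-\infty$, to be a pair $u:\mathbb R\to[-1,1]$, $y\in C^{m-1}[t_0,\infty)$ with the following properties:

- $y^{(m)}=Du$ on $(t_0,\infty)$;
- $y\not\equiv0$, and $y$ has a finite arrival time $T_*$;
- $u=-\operatorname{sgn}p$ almost everywhere on $\{t>t_0:p(t)\ne0\}$, with $p$ given by (4.5).

For $t_0=-\infty$, the interval $[t_0,\infty)$ means $\mathbb R$. When $x\ne0$, the optimal pair of (S) is an extremal with $t_0=0$.

Let $m\ge2$. We consider either an extremal of (S), or the optimal pair of (I) with $T_*>t_0=0$. From (4.5),

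$$p^{(m-1)}(t)=(-1)^{m-1}\int_0^\infty k(r)y(t+r)\,dr. \tag{5.1}$$

Thus $p\in C^{m-1}$. Moreover $p\in C^m$ whenever $y\in C^1$, which covers all cases except (I) with $m=2$. Convolution of (5.1) with the reflection of $R$ recovers $\pm\int_t^\infty y$. Hence $p$ cannot vanish identically after any time $t_1<T_*$.

Let $\varphi\in C_c^\infty(t_0,\infty)$. Since $K*\varphi^{(m)}=D\varphi$,

$$(-1)^m\int p\,\varphi^{(2m)}=(-1)^m\int y\,(D\varphi)^{(m)}=\int u\,\Lambda\varphi. \tag{5.2}$$

In the last step we tested $y^{(m)}=Du$ with $D\varphi$. This is justified by truncation on the right: $D\varphi$ vanishes to the left of the support of $\varphi$ and lies in every $W^{i,1}$, while $u$ is a continuous functional on $W^{1,1}$.

Suppose $u$ equals an endpoint $\sigma$ of its range on an open subinterval of $(t_0,\infty)$. Thus $\sigma=\pm1$ in (S), and $\sigma=-1$ in (I). By (5.2) and (3.2), $p$ is of class $C^{2m}$ there, and

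$$(-1)^m\sigma\,p^{(2m)}(t)=\int_{\mathbb R}(1-\sigma u(r))\,n(|t-r|)\,dr>0. \tag{5.3}$$

The inequality is strict because $u\equiv\sigma$ on $\mathbb R$ would force $y\equiv0$.

*Zeros before arrival.* Exclude, for the moment, (I) with $m=2$. We claim that

$$(p,p',\dots,p^{(m-1)})(t_1)\ne0\qquad\text{for every }t_1\in[t_0,T_*). \tag{5.4}$$

Otherwise $\varphi:=p\,\mathbf 1_{(t_1,\infty)}$ lies in $W^{m,2}(\mathbb R)$ and has compact support. Translation and mollification extend (5.2) to this function, giving

$$\int_{t_1}^\infty|p^{(m)}|^2=\int_0^\infty n(r)\int u(t)\,[2\varphi(t)-\varphi(t+r)-\varphi(t-r)]\,dt\,dr.$$

In (S), we have $u\varphi=-|\varphi|$ and $|u|\le1$, so the inner integral is non-positive. In (I), we may replace $u$ in that integral by the non-negative measure $u+1$. Since $\varphi\ge0$ and $(u+1)\varphi=0$, the inner integral is again non-positive. Hence $p=0$ after $t_1$, which is impossible.

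By Rolle's theorem and (5.4), the zeros of $p$ have no accumulation point in $[t_0,T_*)$. Before arrival, the control in (S) is therefore piecewise constant with values $\pm1$, and the measure in (I) is a locally finite sum of atoms.

In (I) with $m=2$, suppose that a component $(\xi,\xi')$ of $\{p>0\}$ has $\xi>0$. Both $p$ and $p'$ vanish at its ends, so $p''$ has two zeros inside it. By (5.3), $p''$ is strictly concave, and hence negative just to the right of $\xi$. This makes $p$ negative there, a contradiction. Thus $p>0$ on $(0,T_*)$.

*A last arc.* Suppose that $u=\sigma$ on $(\tau,T_*)$. Then $y$ is smooth up to $T_*$ from the left. We have $y^{(i)}(T_*)=0$ for $i\le m-1$ in (S), and for $i\le m-2$ in (I). Differentiating (5.1), with upper limit $T_*-t$, we find

$$p^{(i)}(T_*^-)=0\quad\text{for } i\le2m-1\text{ in (S)},\qquad\text{for } i\le2m-2\text{ in (I)}. \tag{5.5}$$

If $\tau>t_0$ is a switching time, then $p(\tau)=0$. If $\tau>t_0$ is an impulse time, then $p(\tau)=p'(\tau)=0$. In either case, $p$ has $2m+1$ zeros on $[\tau,T_*]$, counted with multiplicity. Rolle's theorem then contradicts (5.3). Consequently, *the number of switchings or impulses in $(t_0,T_*)$ is either zero or infinite.*

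In (S) with $m$ even, (5.3) and (5.5) give $\sigma p>0$ on a last arc, contrary to $u=-\operatorname{sgn}p$. Every extremal then has infinitely many switchings.

*The exceptional data for (S).* Let $\mathcal C$ be the set of $x$ from which a constant control $\sigma=\pm1$ brings $(y,\dots,y^{(m-1)})$ to zero at some time $L>0$. It consists of two smooth curves parametrized by $L$. An optimal control without switchings requires $x\in\mathcal C$.

Conversely, let $m\ge1$ be odd and $x\in\mathcal C$. Since $y^{(m)}=\sigma k$, we have $\sigma y<0$ on $[0,L)$. Every admissible state $y^1$ satisfies $\sigma y^1\le\sigma y$ there, so $|y^1|\ge|y|$. The control $\sigma R*(k\mathbf 1_{(0,L)})$ is admissible, equals $\sigma$ before $L$, and holds the state at zero afterwards. It is therefore optimal. For $m=1$, the set $\mathcal C$ is $\{0<|x|<\int_0^\infty k\}$.

*The exceptional data for (I).* If $T_*=0$, then $x_0=\dots=x_{m-2}=0$. If $T_*>0$ and there is no impulse in $(0,T_*)$, then $\mu=a\delta_0$ on $[0,T_*)$. The terminal conditions determine $x$ as a smooth function of $T_*$, $a$ and $b:=y^{(m-1)}(T_*^-)$.

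Moreover, either $a=0$ or $p(0)=0$. The latter equation is affine in $b$, with coefficient

$$\frac1{(m-1)!}\int_0^{T_*}K(r)(r-T_*)^{m-1}dr\ne0.$$

So $x$ lies on a line or in one of two $C^1$ families with two parameters.

These arguments establish the two main results for the linear equation.

**Theorem 5.1.** Assume (1)–(3) and $x\ne0$. The optimal control of (S) takes the values $\pm1$ on $(0,T_*)$, and its switching times can accumulate only at $T_*$. If $m$ is odd and $x\in\mathcal C$, it has no switching in $(0,T_*)$. In every other case it has infinitely many.

In particular, for the Abel kernel of non-integer order $\alpha$, there is no switching before arrival if $\alpha<1$. If $\alpha>1$, there are infinitely many for almost every $x$, and for every $x\neq0$ when $\lceil\alpha\rceil$ is even. ///

**Theorem 5.2.** Assume (1)–(3) and $m\ge2$. On $[0,T_*)$, the optimal measure of (I) is a sum of impulses whose times can accumulate only at $T_*$. If $m=2$, there is no impulse in $(0,T_*)$. If $m\ge3$, there are infinitely many, except for $x$ in a set of Hausdorff dimension at most two.

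In particular, for the Abel kernel of non-integer order $\alpha>1$, the impulses accumulate for almost every $x$ if and only if $\alpha>2$. ///

## 6. The case of Abel kernels of order between one and two.

From now on, $K$ is the Abel kernel with $1<\alpha<2$, and $\gamma:=2-\alpha$. The functions $k,\nu,n,R$ are positive multiples of $t^{-\gamma}$, $t^{-1-\gamma}$, $t^{-1-2\gamma}$, $t^{\gamma-1}$, respectively. In this section, constants depend only on $\alpha$ unless stated otherwise.

Consider an extremal of (S), translated so that $T_*=0$. If $t_0$ is finite, assume that $u$ equals a constant $u_0\in(-1,1)$ before $t_0$. By section 5, the zeros of $p$ in $[t_0,0)$ are simple and accumulate at $0$. An *arc* is a component of $\{p\neq0\}$ in $(t_0,0)$. It is *complete* if it is bounded and $p$ vanishes at both ends.

For $t,t'\ge t_0$, integration of $y''=Du$ gives

$$|y'(t)-y'(t')|\le\int|k(t-r)-k(t'-r)|\,dr\le C|t-t'|^{\alpha-1}. \tag{6.1}$$

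By (5.1), $p''(t)=-\int k(r)y'(t+r)\,dr$. The function $k(r+h)-2k(r)+k(r-h)$ has integral zero, and the integral of its modulus against $|r|^{\alpha-1}$ is $Ch^{2\alpha-2}$. Hence

$$|p''(t-h)-2p''(t)+p''(t+h)|\le Ch^{2\alpha-2}\qquad(h>0,\ t-h\ge t_0). \tag{6.2}$$

Number the zeros $\xi_i$ in increasing order, and set

$$\ell_i:=\xi_{i+1}-\xi_i,\qquad P_i:=|p'(\xi_i)|,\qquad A_i:=-p''(\xi_i)\operatorname{sgn}p'(\xi_i).$$

By symmetry, we may assume $p>0$ on the arc under consideration. Then $g_i(\theta):=-p^{(4)}(\xi_i+\theta\ell_i)$ is positive by (5.3), so $p''$ is continuous and concave on the closed arc. Also,

$$P_i=-\ell_i\int_0^1(1-\theta)p''\,d\theta,\qquad P_{i+1}=-\ell_i\int_0^1\theta p''\,d\theta,$$

where $p''$ is evaluated at $\xi_i+\theta\ell_i$. Representing $p''$ by its end values and the Green function of the interval, we get

$$\begin{aligned}6P_i/\ell_i&=2A_i-A_{i+1}-\ell_i^2\int_0^1\theta(1-\theta)(2-\theta)g_i\,d\theta,\\ 6P_{i+1}/\ell_i&=A_i-2A_{i+1}-\ell_i^2\int_0^1\theta(1-\theta)(1+\theta)g_i\,d\theta.\end{aligned} \tag{6.3}$$

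Taking linear combinations,

$$\begin{aligned}2(P_{i+1}-2P_i)/\ell_i&=-A_i+\ell_i^2\int_0^1\theta(1-\theta)^2g_i\,d\theta,\\ 2(P_i-2P_{i+1})/\ell_i&=A_{i+1}+\ell_i^2\int_0^1\theta^2(1-\theta)g_i\,d\theta.\end{aligned} \tag{6.4}$$

If some $A_i\le0$, these identities give $A_{i+1}<0$ and $P_{i+1}\ge2P_i$. The same then holds at every later zero, contradicting $p'(0)=0$. So all $A_i$ are positive, and (6.3)–(6.4) imply

$$A_{i+1}<\tfrac12A_i,\qquad P_{i+1}\le\tfrac16\ell_iA_i,\qquad A_i\ge c\,\ell_i^2\inf g_i,\qquad P_i\ge c\,\ell_i^3\inf g_i. \tag{6.5}$$

Let $p''$ attain its maximum $M>0$ on the closed arc at $\theta_0$. By concavity, it lies above the broken line through $(0,-A_i)$, $(\theta_0,M)$ and $(1,0)$. Therefore

$$0>6\int_0^1\theta p''\,d\theta\ge M(1+\theta_0)-A_i\theta_0^2.$$

Thus $|p''|\le A_i$ on this arc, and by (6.5) on all of $[\xi_i,\infty)$. Applying (6.2) with $t=\xi_{i+1}$ and $h=\ell_i$, we obtain

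$$A_i\le C\ell_i^{2\alpha-2}. \tag{6.6}$$

In (5.3), keep only the contribution of the preceding arc, where the control has the opposite sign. This gives

$$\inf g_{i+1}\ge c\min(\ell_i,\ell_{i+1})\,\ell_{i+1}^{-1-2\gamma}.$$

If $\ell_{i+1}\ge\ell_i$, then (6.5) and (6.6) yield

$$c\,\ell_i\ell_{i+1}^{2\alpha-2}\le P_{i+1}\le C\ell_i^{2\alpha-1}.$$

Hence $\ell_{i+1}\le C\ell_i$ in all cases. It follows that $\inf g_{i+1}\ge c\ell_{i+1}^{-2\gamma}$, and so $A_{i+1}\ge c\ell_{i+1}^{2\alpha-2}$. Since the $A_i$ decrease at least by half at each step,

$$\ell_{i+j}\le C\,2^{-j/(2\alpha-2)}\ell_i,\qquad |\xi_i|=\sum_{j\ge0}\ell_{i+j}\le C\ell_i. \tag{6.7}$$

For the opposite estimate, let $(\xi,\xi')$ be a bounded arc of length $\ell$ on which, say, $u=1$. Suppose that $1-u\ge c$ on $(\xi-c\ell,\xi)$. This holds if the preceding arc is complete, because $\ell_{i+1}\le C\ell_i$. If $t_0$ is finite, it also holds for the remaining initial arcs, with $c$ depending on $u_0$, because all earlier values of $u$ are then $u_0$ or $-1$.

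By (3.1), $y''\ge c\ell^{-\gamma}$ on the arc. If $a:=|\xi'|\le\ell$, then (6.1) and $y(0)=y'(0)=0$ give

$$y(t)\ge c\,\ell^{-\gamma}(\xi'-t)_+^2-Ca^{\alpha-1}\ell\qquad(\xi\le t\le0).$$

Substitution in (4.5) yields

$$0\ge p(\xi)\ge c\,\ell^{2\alpha}-Ca^{\alpha-1}\ell^{\alpha+1}.$$

Thus $a\ge c\ell$, and we have obtained:

**Theorem 6.1.** For $1<\alpha<2$ there are constants $0<\lambda_1<\lambda_2<1$, depending only on $\alpha$, such that every arc $(\xi,\xi')$ of an extremal as above satisfies:

- $\xi'/\xi\le\lambda_2$, if the arc is complete;
- $\xi'/\xi\ge\lambda_1$, if the preceding arc is complete;
- $\xi'/\xi\ge c(\alpha,u_0)>0$, if $t_0$ is finite. ///

## 7. Accumulation of switchings for nonlinear equations.

With the same kernel, and with $|u|\le1$ on a finite horizon $[0,T]$, consider

$$y(t)=x_0+x_1t+\int_0^tK(t-r)\,[f(r,y(r))+u(r)]\,dr,\qquad J:=\int_0^TF(t,y(t))\,dt. \tag{7.1}$$

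The conditions are:

(4). $f$ is continuously differentiable with bounded derivatives, and $|f(t,0)|<1$ on $[0,T]$.

(5). $F,F_y,F_{yy}$ are continuous, $F(t,0)=0$, and $F(t,y)\ge c_0y^2$ for some $c_0>0$.

Constants may now depend on $f,F,T$. For $|x|\le1$, Gronwall's inequality bounds $y$ and $y'$ uniformly. Optimal controls exist by weak-$*$ compactness. Differentiation of $J$ shows that each of them satisfies $u=-\operatorname{sgn}p$ on $\{p\ne0\}$, where

$$p(t)=\int_t^TK(r-t)\,[F_y(r,y(r))+f_y(r,y(r))p(r)]\,dr. \tag{7.2}$$

*Arrival.* We first extend (4.4), for small $x$ and $t_2$. Put $5b:=1-\max|f(\cdot,0)|$ and $e(t):=f(t,y(t))$. The control that produces the trajectory $\tilde y$ of section 4 is

$$\tilde u=\tilde v-f(t,\tilde y),\qquad \tilde v:=R*(\chi D(u+e)+w).$$

In place of (4.2), we have

$$H\mp\tilde u=\chi(H\mp u)+R*\big[E(H\mp u)+(1-\chi)(k\pm De)\mp w\big]\mp[f(t,y)-f(t,\tilde y)]. \tag{7.3}$$

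Here $De=e(0)k+k*e'$, with $|k*e'|\le Ctk(t)$, and $|e(0)|\le1-4b$ for small $x$. So $k\pm De\ge3bk$ on a fixed interval $(0,\delta]$, with $\delta\le1$. Next,

$$y-\tilde y=I((1-\chi)y')+I^2(\chi'y')-I^2w.$$

For $t\le\delta$, this gives

$$|y-\tilde y|(t)\le C\int_0^t(1-\chi+|w|)\le C\delta^{1-\gamma}\,\big(R*[(1-\chi)k+|w|]\big)(t).$$

After decreasing $\delta$, we deduce from (7.3) that

$$H\mp\tilde u\ge R*\big[E(H\mp u)+2b(1-\chi)k-2|w|\big]\qquad\text{on }(0,\delta].$$

The right side is non-negative if $|w|\le bB$.

Under this bound on $w$, the derivative $\tilde y'=\chi y'-I(\chi'y')+Iw$ is uniformly bounded, since $B\le3k(\ell)$. For $t>\delta\ge2t_2$, we have $\tilde y(t)=0$ and

$$\tilde v(t)=-x_1R(t)+\int_0^{t_2}R'(t-r)\tilde y'(r)\,dr=O(|x|+t_2).$$

So $|\tilde u|\le1$ on $(\delta,T]$ as well, when $x$ and $t_2$ are small.

By (5), $F$ is comparable to $y^2$ on bounded sets. The iteration of section 4 therefore proves (4.4), with $V(t)=\int_t^Ty^2$, for all sufficiently small $x$ and $t_2$.

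The trajectory $\chi_0(t/T)(x_0+x_1t)$ is admissible for small $x$, so $V(0)=O(|x|^2)$. Taking $t_1=0$ in (4.4), we find that $y$ vanishes after an arrival time satisfying

$$0<T_*\le C|x|^{2/(2\alpha+1)}\qquad(x\ne0). \tag{7.4}$$

By (7.2), $p$ also vanishes after $T_*$.

*Rescaling.* Extend $u$ to $t<0$ by the constant $u_0:=-f(0,0)$. For $0<a\le T_*$, set

$$u^a(t):=u(T_*+at),\qquad y^a(t):=a^{-\alpha}y(T_*+at),\qquad p^a(t):=a^{-2\alpha}p(T_*+at).$$

Take any sequence of non-zero data $x\to0$, with any optimal controls and any such scales $a$. Along a subsequence, $-T_*/a\to t_0\in[-\infty,-1]$ and $u^a\to\bar u$ weak-$*$.

We have $(y^a)''=D(u^a+e^a)$, where $e^a$ is the rescaling of $(e-f(0,0))H$. By (7.4), $e^a\to0$ uniformly on each half-line bounded above. Thus the estimate (6.1) applies, and along a further subsequence $y^a$ converges, with its derivative, to a solution of $\bar y''=D\bar u$ that vanishes for $t\ge0$.

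Equation (7.2) becomes

$$p^a(t)=\int_t^0K(r-t)\big[(F_{yy}(0,0)+o(1))\,y^a+a^\alpha f_y\,p^a\big]dr.$$

Since $K'$ is locally integrable, $p^a$ converges with its derivative to $F_{yy}(0,0)\bar p$, where $\bar p$ is given by (4.5) with $\bar y$. These convergences hold along every convergent sequence of points of the domains, including their left endpoints. In particular, $\bar u=-\operatorname{sgn}\bar p$ where $\bar p\ne0$, and $\bar u=u_0$ before $t_0$.

*Nondegeneracy.* It remains to prevent the limit from being trivial. Set

$$\beta(a):=\min_\pm\int_{-2}^0(1\mp u^a)\,dt.$$

This is continuous in $a$, and $\beta(T_*)\ge1-|u_0|$. Given $0<\beta_0<1-|u_0|$, call the scale $a$ *good* if $\beta\ge\beta_0$ on $[a,T_*]$.

Consider a limit along good scales, and suppose that $\bar y=0$ on $[-\varepsilon,0]$. We may take $\varepsilon<1$ so small that $\int_{-2}^{-\varepsilon}(1\mp\bar u)>0$ for both signs. With $t_1=T_*-\varepsilon a$ and $t_2=T_*-\varepsilon a/2$, we then have

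$$V(t_1)=o(a^{2\alpha+1}),\qquad B(t_1,t_2)\ge\tfrac12\min_\pm\int_{-\infty}^{t_1}(1\mp u)\,\nu(t_2-r)\,dr\ge ca^{-\gamma}.$$

Since $5-2\gamma=2\alpha+1$, (4.4) gives arrival by the time $t_2<T_*$, a contradiction. Thus the limit is an extremal of (S) whose arrival time is exactly $0$.

This extremal has no unbounded arc. Indeed, if $t_0=-\infty$, goodness gives $\int_{-2L}^0(1\mp\bar u)\ge\beta_0L$ for both signs and all $L\ge1$.

By Theorem 6.1, the interval $[-1,0]$ therefore contains two consecutive complete arcs, with lengths bounded below in terms of $\alpha$ and $u_0$. Hence

$$\min_\pm\int_{-2}^0(1\mp\bar u)\ge\beta_1>0,$$

where $\beta_1$ does not depend on $\beta_0$.

Fix $\beta_0<\beta_1$. Then *every scale is good when $x$ is small*. Otherwise, along a sequence $x\to0$, take the largest $a$ with $\beta(a)=\beta_0$. These scales are good, and their limit contradicts the last inequality.

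*The switching times.* Every sequence of rescalings with $x\to0$ thus has a subsequential limit with no unbounded arc, whose co-state has only simple zeros in $[t_0,0)$, accumulating at $0$.

If $p$ had a multiple zero $\tau\in[0,T_*)$ for arbitrarily small $x$, the choice $a=T_*-\tau$ would give $\bar p$ a multiple zero at $-1$. If $p$ had no zero in some interval $(T_*-a,T_*)$ for arbitrarily small $x$, then $\bar p$ would not change sign in $(-1,0)$. Both are impossible. For small $x$, the zeros of $p$ in $(0,T_*)$ therefore form a sequence $\tau_1<\tau_2<\cdots\uparrow T_*$, and $u$ switches at each of them.

Finally, along any sequence $x\to0$, choose indices $i\ge2$ and take $a=T_*-\tau_i$. By $C^1$ convergence and simplicity of the zeros, the rescaled interval $(\tau_i,\tau_{i+1})$ converges to the complete arc of $\bar p$ that starts at $-1$.

The preceding arc is also complete. For $t_0=-\infty$, this holds because no arc is unbounded. For finite $t_0$, it holds because the rescaled $\tau_{i-1}$ converge, along a subsequence, to a zero in $[t_0,-1)$. By Theorem 6.1, every limit of $(T_*-\tau_{i+1})/(T_*-\tau_i)$ lies in $[\lambda_1,\lambda_2]$. This completes the proof of:

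**Theorem 7.1.** Let $1<\alpha<2$, and assume (4) and (5). For all sufficiently small $x\ne0$, every optimal control of (7.1) brings the state to zero at a time $T_*\in(0,T)$ and holds it there. On $(0,T_*)$, the control alternates between $1$ and $-1$ at infinitely many times $\tau_i\uparrow T_*$, and

$$\frac{\lambda_1}{2}\le\frac{T_*-\tau_{i+1}}{T_*-\tau_i}\le\frac{1+\lambda_2}{2}<1\qquad(i\ge2).$$

The constants $\lambda_1,\lambda_2$ depend only on $\alpha$. ///

We have not proved that these ratios converge, as they do in Fuller's problem. The nonlinear problem for $\alpha>2$ is also left open.
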